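# WHEN TWO STEPS SUFFICE: A SHORT PROOF OF LOCAL RISK SEPARATION FOR SCHEDULE-FREE MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schedule-free (SF) Muon averages its iterates, yet averaging need not remove the error left by a fixed learning rate. The local risk separation theorem of Anonymous (2027) establishes this in a two-layer linear model: SF-Muon almost always converges to a point of positive risk, whereas their online learning rate rule, ORA, drives the risk to zero. We give a simpler proof under the same hypotheses. For SF-Muon, one inequality on two consecutive steps replaces a Lyapunov function, an excursion estimate, and a case analysis of the limit. For ORA-Muon, a different invariant cone reduces the analysis to triangle inequalities. The proof is self-contained and gives an explicit threshold for the averaging weights.

## 1 INTRODUCTION

Schedule-free methods replace learning rate decay with averaging (Defazio et al., 2024), but Muon's updates do not shrink as the gradient vanishes (Jordan et al., 2024). Anonymous (2027) shows that the combination can converge to the wrong point. Near an optimum of a two-layer linear model, SF-Muon has positive limiting risk for almost every initial state in a certain region. With the ORA learning rate introduced in that paper, the risk tends to zero from every state in the region.

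The original proof has two demanding parts. For SF-Muon, it starts from a piecewise formula for the limit and compares that formula with grid midpoints by cases. It then builds a time-dependent Lyapunov function for each generic level above the limit and bounds the excursions over that level. For ORA-Muon, it preserves a cone whose width is proportional to the pending update. One step changes this width and the error by amounts of the same order, so their leading coefficients must be compared.

We avoid both parts. For SF-Muon, we prove convergence without knowing the limit. A two-step inequality shows that only countably many levels can lie strictly between the limit inferior and limit superior of a coordinate, so the two are equal. For ORA-Muon, we make the width of the cone proportional to the output error. This width changes by a fraction $O(c_t)$ per step, while ORA provides a margin of order $\sqrt{c_t}$, so crude bounds suffice.

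**Relation to prior work.** To our knowledge, the only earlier proof is that of Anonymous (2027, Appendix B). From that paper we keep the reduction to coordinates, the invariant box for SF-Muon, the elementary bound on a sign step, and the observation that averaging an alternating sequence selects its midpoint. We prove each of these again. Gonon et al. (2026) describe grid confinement and two-cycles for Muon without averaging, and Rhee et al. (2026) study the corresponding oscillations in aligned matrix factorization.

Examining the levels between the limit inferior and limit superior is a classical technique for mean-value iterations of a continuous map of an interval (Franks & Marzec, 1971; Borwein & Borwein, 1991). Our two-step inequality adapts it to a discontinuous iteration whose increments can keep changing sign. The reformulation in Section 2 is a rearrangement of the momentum form of SF (Morwani et al., 2025; Song et al., 2025).

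## 2 From Pending Updates to Half Steps

Fix $\beta\in(0,1)$ and put $\alpha=1-\beta$. Given weights $c_t$, the SF iteration is

$$
Y_t=\beta X_t+\alpha Z_t,\qquad Z_{t+1}=Z_t-\eta_tD_t,\qquad X_{t+1}=X_t+c_t(Z_{t+1}-X_t), \tag{1}
$$

where the direction $D_t$ is computed from the gradient at $Y_t$. The difference $P_t=Z_t-X_t$ is called the pending update. For a peak learning rate $\eta>0$, the two rules to be compared are

$$
\eta_t^{\mathrm{SF}}=\eta,\qquad \eta_t^{\mathrm{ORA}}=\min\left\{\eta,\ \frac{\sqrt{c_t}\,\|P_t\|}{\|D_t\|}\right\}. \tag{2}
$$

Unmarked norms are Euclidean, taken over all entries. When $D_t=0$, the value of $\eta_t$ is irrelevant.

Consider the evaluation point after $Z$ has moved but before $X$ has:

$$
\widetilde Y_t=\beta X_t+\alpha Z_{t+1}=Y_t-\alpha\eta_tD_t .
$$

We call it the *half step*. Since $\widetilde Y_t-X_t=\alpha(Z_{t+1}-X_t)$, setting $\lambda_t=c_t/\alpha$ gives

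$$
\boxed{X_{t+1}=X_t+\lambda_t(\widetilde Y_t-X_t),\qquad Y_{t+1}=\widetilde Y_t+\beta(X_{t+1}-X_t).} \tag{3}
$$

A bound on the half step therefore controls both of the next iterates.

## 3 When the Two Learning Rates Separate

### 3.1 The Deterministic Two-Layer Model

Let $n\ge d>1$ and $M_\star=U\operatorname{diag}(r_i^2)V^\top$, with $U,V\in\mathbb R^{d\times d}$ orthogonal and each $r_i$ a nonzero real number. The risk of $X=(X^{(1)},X^{(2)})\in\mathbb R^{n\times d}\times\mathbb R^{d\times n}$ is

$$
\mathcal R(X)=\tfrac12\big\|X^{(2)}X^{(1)}-M_\star\big\|_F^2 .
$$

As in Anonymous (2027), $D_t$ consists of the polar factors of the two exact layer gradients at $Y_t$. Zero singular values stay zero, and there is no momentum or weight decay. The two rules in (2) then define SF-Muon and ORA-Muon.

Fix $Q\in\mathbb R^{n\times d}$ with orthonormal columns. The aligned subspace $\mathcal S$ consists of the pairs

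$$
[x]=\big(Q\operatorname{diag}(x)V^\top,\ U\operatorname{diag}(x)Q^\top\big),\qquad x\in\mathbb R^d .
$$

**Proposition 1** (Anonymous, 2027)**.** *Under either rule, $X_N,P_N\in\mathcal S$ implies $X_t,P_t\in\mathcal S$ for every $t\ge N$.*

We write $x,y,z,p$ for the coordinates of $X,Y,Z,P$. In these coordinates, $\mathcal R([x])=\frac12\sum_i(x_i^2-r_i^2)^2$.

### 3.2 Local Risk Separation

Let $\theta\in(0,1/2)$, assume $B=2\alpha\eta<\frac12\min_i|r_i|$, and define

$$
\Omega_{r,B}=\left\{(x,p):\ \|x-r\|<B,\quad \|x-r+\alpha p\|_\infty<\frac{\theta\alpha}{\sqrt d}\|p\|\right\}.
$$

We use the constants

$$
\rho=\frac{\theta}{1-\theta}\in(0,1),\qquad c_*=\frac{\big(\min\{\rho,\ \alpha(1-\rho)\}\big)^2}{16d}. \tag{4}
$$

The following is Theorem 1 of Anonymous (2027), with an explicit choice of its threshold $c_*(\alpha,d,\theta)$. We have not optimized this threshold.

**Theorem 1** (Local risk separation)**.** *Let $(x_N,p_N)\in\Omega_{r,B}$, and let the weights satisfy*

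$$
0<c_{t+1}\le c_t\le c_*\quad(t\ge N),\qquad c_t\to0,\qquad \sum_{t\ge N}c_t=\infty. \tag{5}
$$

- ***SF-Muon:*** *$x_t$ converges to some $x_\infty$. For initial states outside the Lebesgue null set where $x_N+p_N-r\in\frac\eta2\mathbb Z^d$, the point $[x_\infty]$ is nonstationary and $\lim_t\mathcal R(X_t)>0$.*
- ***ORA-Muon:*** *for every initial state, $x_t\to r$ and $\mathcal R(X_t)\to0$.*

The proof is in Appendix A. Appendix B separately recovers the original formula for $x_\infty$, which our proof does not need.

**Why two steps suffice.** Consider one coordinate of SF-Muon. Whenever the output is near a generic level late in training, the base iterate alternates between two grid points determined by that level. The weights are nonincreasing, so the output can exceed both of its previous two values only if the midpoint of these grid points lies above their mean. Repeated upward crossings thus place the midpoint at or above the level, and repeated downward crossings place it at or below. A persistent oscillation would cross a whole interval of levels, but there are only countably many midpoints.

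## 4 Conclusion

Local risk separation follows from one bound on the half step, applied at two scales. At the fixed scale of SF-Muon, the bound forces alternation on a grid, and a two-step inequality gives convergence into a countable set. At the shrinking scale of ORA-Muon, the same bound preserves a cone on which the output error contracts.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model.

## A Proof of Local Risk Separation

### A.1 Reduction to Sign Steps

*Proof of Proposition 1.* At $Y=[y]$, the residual is $R=U\operatorname{diag}(y_i^2-r_i^2)V^\top$. Hence

$$
\nabla\mathcal R(Y)=\big(Y^{(2)\top}R,\ RY^{(1)\top}\big)=[g(y)],\qquad g_i(y)=y_i(y_i+r_i)(y_i-r_i). \tag{6}
$$

Taking polar factors gives $D=[\operatorname{sign}g(y)]\in\mathcal S$, where $\operatorname{sign}0=0$. Every update in (1) is then a linear combination of elements of $\mathcal S$. □

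Write $e=x-r$, $a=y-r$ and $v=z-r$ for the three errors, so that $a=\beta e+\alpha v$ and $a-e=\alpha p$. Let $\tilde a$ be the error of the half step, and put $h=\alpha\eta_t$. Within a single step we drop $t$ and mark new values with $+$.

If $\|a\|_\infty\le B$, then $y_i(y_i+r_i)>0$ for every $i$, so $D=[\operatorname{sign}a]$. In this case (3) reads

$$
\tilde a=a-h\operatorname{sign}a,\qquad e^+=e+\lambda(\tilde a-e),\qquad a^+=\tilde a+\beta(e^+-e), \tag{7}
$$

where $\lambda=c/\alpha\le1/16$ by (4). Each $|\tilde a_i|$ is either $0$ or $\big||a_i|-h\big|$. Thus, for any $b$,

$$
\|a\|_\infty\le b\ \text{ and }\ h\le b/2\quad\Longrightarrow\quad\|\tilde a\|_\infty\le b-h. \tag{8}
$$

### A.2 An Invariant Box and an Invariant Cone

Define the following sets of states:

$$
\mathcal K=\big\{\|e\|_\infty\le B,\ \|a\|_\infty\le B\big\},\qquad
\mathcal C=\big\{\|e\|\le B,\ \sqrt d\,\|a\|_\infty\le\rho\|e\|\big\}.
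$$

In $\Omega_{r,B}$ we have $\sqrt d\|a\|_\infty<\theta\|a-e\|\le\theta(\sqrt d\|a\|_\infty+\|e\|)$. It follows that $\Omega_{r,B}\subset\mathcal C\subset\mathcal K$.

**Lemma 1** (Box for SF-Muon)**.** *An SF-Muon step from $\mathcal K$ stays in $\mathcal K$ and satisfies $\|\tilde a\|_\infty\le\alpha\eta$ and $\|e^+-e\|_\infty\le2\lambda B$.*

*Proof.* Here $h=\alpha\eta=B/2$, so (8) gives $\|\tilde a\|_\infty\le B/2$. Then (7) gives $\|e^+\|_\infty\le B$, $\|e^+-e\|_\infty\le2\lambda B$, and $\|a^+\|_\infty\le B/2+2\lambda B\le B$. □

**Lemma 2** (Cone for ORA-Muon)**.** *An ORA-Muon step from $\mathcal C$ stays in $\mathcal C$ and satisfies $\|e^+\|\le\big(1-(1-\rho)\lambda\big)\|e\|$.*

*Proof.* Put $E=\|e\|$ and $b=\rho E/\sqrt d$. Since $\|[u]\|=\sqrt2\|u\|$ for every $u$, rule (2) gives

$$
h=\min\big\{B/2,\ \sqrt{c/k}\,\|a-e\|\big\},
$$

where $k\le d$ counts the nonzero entries of $a$. If $a=0$, the value of $h$ has no effect and we take $k=1$.

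From $\|a\|\le\rho E$ we get $(1-\rho)E\le\|a-e\|\le2E$. The choice of $c_*$ in (4) now gives

$$
h\le2\sqrt c\,E\le b/2,\qquad h\ge\min\big\{1/2,\ (1-\rho)\sqrt{c/d}\big\}E\ge4\lambda E .
$$

By (8), $\|\tilde a\|_\infty\le b-h$, and in particular $\|\tilde a\|\le\rho E$. Substituting into (7) proves the stated contraction and shows that $\|e^+-e\|\le2\lambda E\le h/2$. Finally,

$$
\|a^+\|_\infty\le b-\frac h2\le\frac{\rho}{\sqrt d}\Big(E-\frac h2\Big)\le\frac{\rho}{\sqrt d}\|e^+\|. \qquad\square
$$

### A.3 SF-Muon: Convergence into a Countable Set

**Lemma 3** (Averages of a locally alternating sequence)**.** *Let $c_t$ satisfy (5), and let $e_t,v_t$ be real sequences with*

$$
e_{t+1}-e_t=c_t(v_{t+1}-e_t)\longrightarrow0 .
$$

*Let $A,\mu\in\mathbb R$ and $\varepsilon>0$, and suppose that $v_t+v_{t+1}=2\mu$ for all sufficiently large $t$ with $|e_t-A|<\varepsilon$. If $\liminf e_t<A<\limsup e_t$, or if $e_t\to A$, then $A=\mu$.*

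*Proof.* In the first case, since the increments vanish, there are arbitrarily late pairs of consecutive terms below $A$. Taking the first term above $A$ after each such pair gives infinitely many $t$ with $\max\{e_{t-1},e_t\}\le A<e_{t+1}$. For these $t$, the inequality $c_t\le c_{t-1}$ yields

$$
v_t+v_{t+1}-e_{t-1}-e_t=\frac{e_t-e_{t-1}}{c_{t-1}}+\frac{e_{t+1}-e_t}{c_t}\ge\frac{e_{t+1}-e_{t-1}}{c_{t-1}}>0. \tag{9}
$$

Along these $t$, both $e_{t-1}$ and $e_t$ tend to $A$, so $\mu\ge A$. The same argument for $(-e_t,-v_t)$ gives $\mu\le A$.

In the second case, eventually $v_{t+1}-\mu=-(v_t-\mu)$, so $\sum c_t(v_{t+1}-\mu)$ converges by the alternating series test. The series $\sum c_t(v_{t+1}-e_t)$ converges by telescoping. Hence $\sum c_t(\mu-e_t)$ converges. As $e_t\to A$ and $\sum c_t=\infty$, this requires $A=\mu$. □

*Proof of Theorem 1 for SF-Muon.* By Lemma 1, the trajectory stays in $\mathcal K$ and $e_{t+1}-e_t\to0$. Fix one coordinate, drop its index, and put $q_t=-\beta e_t/\alpha$. Then $a_t=\alpha(v_t-q_t)$ and $\tilde a_t=\alpha(v_{t+1}-q_t)$, so (1) and Lemma 1 give

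$$
v_{t+1}=v_t-\eta\operatorname{sign}(v_t-q_t),\qquad |v_{t+1}-q_t|\le\eta. \tag{10}
$$

In particular, $v_t$ stays on the grid $\mathcal L=v_N+\eta\mathbb Z$.

Take any $A\notin-\frac\alpha\beta\mathcal L$, and choose $\ell\in\mathcal L$ with $\ell<-\beta A/\alpha<\ell+\eta$. If $t$ is large and $e_t$ is close to $A$, then both $q_{t-1}$ and $q_t$ lie in $(\ell,\ell+\eta)$. The bound in (10) forces $v_t,v_{t+1}\in\{\ell,\ell+\eta\}$, and these two values differ because $v_t\ne q_t$. Thus the alternation hypothesis of Lemma 3 holds with $\mu=\ell+\eta/2$.

By the first case of that lemma, every point strictly between $\liminf e_t$ and $\limsup e_t$ belongs to the countable set

$$
\mathcal E=\Big(-\frac\alpha\beta\mathcal L\Big)\cup\Big(\mathcal L+\frac\eta2\Big).
$$

A nonempty open interval is uncountable, so the bounded sequence $e_t$ converges. By the second case, its limit lies in $\mathcal E$. Note that $0\in\mathcal E$ only if $v_N\in\frac\eta2\mathbb Z$.

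Applying this to all coordinates shows that $x_t\to x_\infty$, with $x_\infty\ne r$ unless $x_N+p_N-r\in\frac\eta2\mathbb Z^d$. For each $x_N$ this exception allows only countably many $p_N$, so it is a null set. Outside it, some $i$ satisfies $0<|x_{\infty,i}-r_i|\le B<|r_i|$. Hence $x_{\infty,i}\notin\{0,r_i,-r_i\}$, so the risk at $[x_\infty]$ is positive and the gradient (6) is nonzero. □

### A.4 ORA-Muon: Convergence to the Optimum

*Proof of Theorem 1 for ORA-Muon.* The initial state lies in $\mathcal C$, so Lemma 2 applies at every step. By (5),

$$
\|x_t-r\|\le\|x_N-r\|\exp\Big(-\frac{1-\rho}{\alpha}\sum_{j=N}^{t-1}c_j\Big)\longrightarrow0 .
$$

Consequently $\mathcal R(X_t)\to\mathcal R([r])=0$. □

## B Recovering the SF-Muon Limit

The proof of Theorem 1 is now complete. With convergence known, we can also derive the formula of Anonymous (2027, Lemma 3), which shows that the limit is the same for all weights satisfying (5). We keep the scalar notation of Appendix A.3.

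**Proposition 2.** *Choose $\ell\in\mathcal L$ with $\ell\le0<\ell+\eta$. Then $e_\infty=\lim_te_t$ is the point of $I=-\frac\alpha\beta[\ell,\ell+\eta]$ nearest to $\mu=\ell+\eta/2$.*

*Proof.* Put $m_t=(v_t+v_{t+1})/2$ and $q=-\beta e_\infty/\alpha$. We have

$$
c_t(m_t-e_t)=(e_{t+1}-e_t)-\tfrac12c_t(v_{t+1}-v_t).
$$

Since $v_t$ is bounded, Dirichlet's test shows that $\sum c_t(m_t-e_t)$ converges.

Suppose $q>u$ for some $u\in\mathcal L$. By (10), eventually $v_t$ and $v_{t+1}$ are both at least $u$ and are not both equal to $u$. Thus $m_t\ge u+\eta/2$, and convergence of the series forces $e_\infty\ge u+\eta/2$. Symmetrically, $q<u$ forces $e_\infty\le u-\eta/2$.

Since $qe_\infty\le0$, these implications rule out $q>\ell+\eta$ and $q<\ell$. Hence $e_\infty\in I$. If $e_\infty<\mu$, the first implication gives $q=\ell$, so $e_\infty$ is the right endpoint of $I$. If $e_\infty>\mu$, the second gives $q=\ell+\eta$, so $e_\infty$ is the left endpoint. In every case, $e_\infty$ is the point of $I$ nearest to $\mu$. □
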